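# Instance-Optimal Regret and the Price of No-Regret Identification in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play with bandit feedback is known to beat the worst-case $\sqrt T$ regret in some zero-sum games. The known bounds concern pseudo-regret, which does not control the strategies that a run produces, and they have no matching lower bound when the equilibrium is mixed. We determine how much acceleration is possible in every game and at every horizon. The answer is a single quantity $\mathfrak C_T(A)$, which measures how mixed an approximate equilibrium can be. A simple uncoupled dynamic has realized regret $O(\mathfrak C_T(A)\log T)$ with high probability, and it certifies this bound from its own play. No dynamic, even a centralized one, can certify a bound of smaller order than $\mathfrak C_T(A)$. Without certificates, a polynomial improvement near one game forces a polynomial loss on another.

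We also settle the question of Ito, Luo, Tsuchiya and Wu (2025) on identifying a pure equilibrium. Consider $m\times n$ games with $m\le n$, and let $H$ be the sum of inverse squared gaps. If each player keeps a nearly minimax regret guarantee, the optimal number of rounds is $\tilde\Theta((n/m)^{1/5}H)$ in the worst case, and an uncoupled dynamic attains it.

## 1 Introduction

When two no-regret learners play a zero-sum game, their average strategies approach a Nash equilibrium (NE) at a speed given by their regrets (Freund and Schapire, 1999). With exact gradients, self-play can be much faster than the adversarial worst case (Daskalakis et al., 2011). With bandit feedback, regret of order $\sqrt T$ is unavoidable in general, so any speed-up has to depend on the game.

Ito et al. (2025) showed that such speed-ups exist. If both players run Tsallis-INF, their pseudo-regret is at most about $\gamma\sqrt T$ plus a logarithmic term. Here $\gamma$ measures how mixed the equilibria are, and the logarithmic term carries an inverse condition number.

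Their work leaves three issues open. First, pseudo-regret controls the duality gap of the *expected* average strategy, which the players never see. Second, their lower bound covers only a family of games with pure equilibria. Third, their dynamic identifies a pure equilibrium with up to $\sqrt{\max\{m,n\}}$ times more samples than a centralized method, and they ask whether uncoupled learning must lose this factor.

We therefore ask: *what is the best that bandit self-play can do in a given game?* Our answers are as follows.

- We introduce a complexity measure $\mathfrak C_T(A)$ that needs no uniqueness, gap or conditioning assumption. If both players run Tsallis-INF with a confidence bonus, each has realized regret $O(\mathfrak C_T(A)\log T)$ with high probability. This can be polynomially smaller than the earlier bounds (Section 3).
- We prove lower bounds that match up to logarithms and apply to centralized dynamics too. For certified regret the bound holds game by game. For uncertified regret it holds in a small ball around each game (Section 3.1).
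- For identifying a pure equilibrium, uncoupledness alone costs only logarithms. The requirement that each player have minimax regret costs a factor $\tilde\Theta((n/m)^{1/5})$. Thus the square-root gap disappears in square games, while a smaller polynomial gap is unavoidable in unbalanced ones (Section 4).

**Related work.** Besides Ito et al. (2025), the closest work on regret is by Abe et al. (2026). For centralized Thompson sampling in a fixed game with a unique NE, they compute the coefficient of $\sqrt T$ in the cumulative duality gap. Their lower bounds are a minimax bound and a bound for pure equilibria. Jiang and Zhang (2026) obtain an equilibrium estimate of *bias* $\varepsilon$ from $\tilde O(1/\varepsilon)$ samples, which shows that the position of the expectation matters. Ito et al. (2026) and Zhang (2026) obtain polylogarithmic regret against maximin values, a weaker benchmark than ours.

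For pure equilibria, Zhou et al. (2017) prove a fixed-confidence lower bound of order $H$. Maiti et al. (2024) attain $\tilde O(H)$ by controlling both players, with no regret guarantee.

Our learner combines Tsallis-INF (Zimmert and Seldin, 2021) with bonuses in the spirit of Exp3.P (Auer et al., 2002) and Lee et al. (2020). Dann et al. (2023) use a bonus of the same shape to combine base algorithms. The analysis uses self-bounding (Wei and Luo, 2018), and the local form of our lower bound follows the viewpoint of Cai and Low (2015).

The identification dynamic draws on sequential halving (Karnin et al., 2013), Prod with several learning rates (Gaillard et al., 2014), and multipliers for long-term constraints (Mahdavi et al., 2012). It falls back on a robust algorithm when a test fails, as in Daskalakis et al. (2011). Cai et al. (2025) also use linearity to recover feedback on strategies that are never played.

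## 2 Preliminaries

**Notations.** The letters $C$ and $c$ denote positive universal constants that may change between occurrences, unless they carry a subscript. We write $\mathcal P_m$ for the simplex and $e_i$ for its vertices. Throughout, $m,n,T\ge2$, $d=m+n$, and $L=\ln(1/\delta)$, where $\delta$ is a confidence parameter.

Our upper bounds assume $L\ge4\ln(dT)$. The abbreviation *w.h.p.* means with failure probability at most $\delta/(dT)^2$. Each proof intersects fewer than $(dT)^2$ such events.

**Two-player zero-sum games.** The row player maximizes $x^\top Ay$ and the column player minimizes it, where $A\in[-1,1]^{m\times n}$. The value of the game is $v$. We index a profile $z=(x,y)$ by all $d$ actions $a$, and write
$$\operatorname{DGap}(z)=\max_i(Ay)_i-\min_j(A^\top x)_j .$$
Let $\Delta_a(z)\ge0$ be the amount by which action $a$ falls short of a best response to the opponent's strategy in $z$. For any profile $z'=(x',y')$,
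$$\sum_a z'_a\Delta_a(z)=\operatorname{DGap}(z)+x^\top Ay'-x'^\top Ay\le \operatorname{DGap}(z)+\operatorname{DGap}(z'). \tag{1}$$
In particular, $\sum_az_a\Delta_a(z)=\operatorname{DGap}(z)$.

We measure how mixed a strategy or a profile is by
$$\Phi(z)=\sum_a\sqrt{z_a(1-z_a)} .$$
If $\mathcal S$ contains all actions except one for each player, then
$$\Phi(z)\le2\sum_{a\in\mathcal S}\sqrt{z_a}. \tag{2}$$
For $x\in\mathcal P_m$ we have $\Phi(x)\le\sqrt{m-1}$. Moreover, the Tsallis entropy $\Psi(x)=\sum_i\sqrt{x_i}-1$ satisfies $\Psi\le\Phi\le7\Psi$.

If the game has a strict pure-strategy NE (PSNE) $(i_\star,j_\star)$, we write $\Delta_a$ for the gaps at that equilibrium. We put $\omega=\sum\Delta_a^{-1}$ and $H=\sum\Delta_a^{-2}$, summing over the $d-2$ other actions.

**Learning dynamics with bandit feedback.** In round $t$ the players independently draw $i_t\sim x_t$ and $j_t\sim y_t$. The row player receives $r_t\in[-1,1]$, with conditional mean $A(i_t,j_t)$, and the column player receives $-r_t$. A dynamic is *uncoupled* if each player uses only its own actions, rewards and randomness. A *coupled* dynamic may choose $(x_t,y_t)$ from the whole history and shared randomness.

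The row player's mean reward vector is $g_t=Ay_t$. By an *arbitrary opponent* we mean any predictable sequence $g_t\in[-1,1]^m$. The realized regret is the random variable
$$R_T=\max_iR_T(i),\qquad R_T(i)=\sum_{t\le T}\langle g_t,e_i-x_t\rangle .$$
Primes mark the column player's quantities, and bars denote time averages. The *total regret* is $R_T+R'_T=T\operatorname{DGap}(\bar z_T)$. The *pseudo-regret* is $\max_i\mathbb ER_T(i)$.

**Tsallis-INF with a confidence bonus.** Set $\beta_t=L/(t+2mL)$ and $\eta_t=\sqrt{\beta_t}/(60L)$. The learner computes
$$p_t=\arg\max_{p\in\mathcal P_m}\Big\{\Big\langle p,\ \sum_{s<t}\xi_s+B_{t-1}\Big\rangle+\frac{2\Psi(p)}{\eta_t}\Big\}$$
and plays $x_t=(1-m\beta_t)p_t+\beta_t\mathbf 1$. Here $B_0=0$, and
$$\xi_t(i)=r_t\Big(\frac{\mathbf 1[i_t=i]}{x_t(i)}-1\Big),\qquad B_t(i)=6\sqrt{LV_t(i)}+8LM_t(i),$$
$$V_t(i)=\sum_{s\le t}\frac{1-x_s(i)}{x_s(i)},\qquad M_t(i)=\max_{s\le t}\frac1{x_s(i)} .$$
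From now on, *a learner* means a copy of this algorithm. Its guarantee is proved in Appendix B.

**Theorem 1.** *Against an arbitrary opponent, w.h.p., for all $t\le T$ and all $i$,*
$$R_t(i)+\sqrt{Lt\Big(\frac1{\bar x_t(i)}-1\Big)}\ \le\ U_t:=C_0\Big(\sqrt{Lt\ln T}\;\Phi(\bar x_t)+mL\ln T\Big).$$
*In particular, $R_t\le CL\sqrt{mt}$.*

The player can compute $U_t$, so it serves as a certificate for the player's regret. The extra term on the left will be used in Section 4.

## 3 Instance-Optimal Regret for General Zero-Sum Games

In this section $T\ge dL$ and $\tau=\sqrt{L/T}$. Define
$$\varepsilon_A=\max\{\tau\Phi(z):\operatorname{DGap}(z)\le\tau\Phi(z)\},\qquad \mathfrak C_T(A)=T\varepsilon_A. \tag{3}$$
This is a convex program, and every NE is feasible for it. Informally, $\tau\Phi(z)$ is the statistical error left after playing $z$ for $T$ rounds. The program finds the most mixed profile that is an equilibrium up to its own statistical error.

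**Theorem 2.** *If both players run the learner, then in every game, with probability at least $1-\delta$,*
$$R_T\le U_T,\qquad R'_T\le U'_T,\qquad U_T+U'_T\le C\,\mathfrak C_T(A)\ln T .$$
*In particular, $\operatorname{DGap}(\bar z_T)\le C\varepsilon_A\ln T$.*

The key is a self-bounding inequality that holds in every game.

**Lemma 1.** *Every profile $z$ satisfies $\tau^2\Phi(z)^2\le\varepsilon_A\max\{\varepsilon_A,\operatorname{DGap}(z)\}$. Moreover,*
$$dL/4\le\mathfrak C_T(A)\le\sqrt{2dLT}. \tag{4}$$

*Proof.* The first claim is clear if $z$ is feasible in (3). Otherwise let $\lambda=(\tau\Phi(z)/\operatorname{DGap}(z))^2<1$, and put $z'=\lambda z+(1-\lambda)z_\star$ for an NE $z_\star$. Concavity of $s(1-s)$ gives $\Phi(z')\ge\sqrt\lambda\,\Phi(z)$. Hence
$$\operatorname{DGap}(z')\le\lambda\operatorname{DGap}(z)=\sqrt\lambda\,\tau\Phi(z)\le\tau\Phi(z').$$
So $z'$ is feasible, and $\varepsilon_A\ge\sqrt\lambda\,\tau\Phi(z)$, as claimed.

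The upper bound in (4) follows from $\Phi\le\sqrt{2d}$, and it gives $\varepsilon_A\le\sqrt2$. For the lower bound, apply the first claim to the uniform profile, which has $\Phi^2\ge d/2$ and $\operatorname{DGap}\le2$. ∎

*Proof of Theorem 2.* Let $W=U_T+U'_T$ and $\mathfrak C=\mathfrak C_T(A)$. Theorem 1 gives the first two claims, and hence $T\operatorname{DGap}(\bar z_T)\le W$. By Lemma 1, $LT\,\Phi(\bar z_T)^2\le\mathfrak C(\mathfrak C+W)$. Together with (4), this yields
$$W\le C_0\sqrt{\mathfrak C(\mathfrak C+W)\ln T}+4C_0\,\mathfrak C\ln T .$$
Solving for $W$ finishes the proof. ∎

The earlier complexity measures are the large-$T$ limits of $\mathfrak C_T$. Let $\gamma$ be the maximum of $\Phi$ over all NE. Let $c_A>0$ be any constant such that $\operatorname{DGap}(z)$ is at least $c_A$ times the $\ell_1$ distance from $z$ to the set of NE.

**Proposition 1.** *In every game,*
$$\gamma\sqrt{LT}\le\mathfrak C_T(A)\le2\gamma\sqrt{LT}+dL/c_A .$$
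*If there is a strict PSNE, then $\mathfrak C_T(A)\le4\omega L$, and $\mathfrak C_T(A)\ge\omega L/2$ once $T/L$ is large enough.*

*Proof.* The first inequality holds because every NE is feasible. For the second, $\Phi(z)\le\Phi(z_\star)+\sqrt{d\|z-z_\star\|_1}$ gives $\varepsilon_A\le\tau\gamma+\tau\sqrt{d\varepsilon_A/c_A}$.

With a strict PSNE, (2) and Cauchy–Schwarz give
$$\Phi(z)^2\le4\omega\sum_az_a\Delta_a\le4\omega\operatorname{DGap}(z), \tag{5}$$
so $\varepsilon_A\le4\omega\tau^2$. Conversely, put $z_a=\tau^2/(2\Delta_a^2)$ on the non-equilibrium actions. For small $\tau$ the best responses are still $i_\star$ and $j_\star$, so $\operatorname{DGap}(z)=\omega\tau^2/2\le\tau\Phi(z)$. ∎

At a finite horizon, $\mathfrak C_T$ can be far below both upper bounds. Let $\theta=T^{-1/3}$ and
$$A=\begin{pmatrix}0&\theta\\-1/T&-1\end{pmatrix}.$$
Here $\omega\ge T$ and $1/c_A\ge T$, so the results of Ito et al. (2025) give only the worst-case rate $\sqrt T$. However, $\operatorname{DGap}(z)\ge\theta y_2+(x_2-\theta)_+$. This implies $\Phi\le2\sqrt\theta+4\sqrt{\operatorname{DGap}/\theta}$, and therefore $\mathfrak C_T(A)=O(LT^{1/3})$.

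### 3.1 Regret lower bound

All our lower bounds use rewards in $\{-1,1\}$. The next theorem is proved in Appendix C.

**Theorem 3.** *Let $A\in[-\frac18,\frac18]^{m\times n}$ and $\delta\le(100\lceil\log_2T\rceil)^{-4}$. Consider any coupled dynamic.*

*(a) Suppose that it outputs a number $U$ such that, in every game, $R_T+R'_T\le U$ with probability at least $1-\delta$. Then in the game $A$, with probability at least $9/10$,*
$$U\ge c\,\mathfrak C_T(A).$$

*(b) Let $1\le K\le\frac1{400}\sqrt{T/\mathfrak C_T(A)}$. Suppose that in every game $\tilde A$, with probability at least $1-\delta$,*
$$R_T+R'_T\le K\big(\mathfrak C_T(\tilde A)+\sqrt{LT}\big).$$
*Then there is a game $\tilde A$ with $\|\tilde A-A\|_\infty\le\varepsilon_A$ in which, with probability greater than $\delta$,*
$$R_T+R'_T>c\,\mathfrak C_T(A)/K^4 .$$

Theorem 2 and part (a) determine the smallest certifiable regret of each such game up to a factor $O(\ln T)$.

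**Remark 1.** The games in the ball of part (b) are all equally hard. If $\|\tilde A-A\|_\infty\le h$ entrywise, the two duality gaps differ by at most $2h$, so Lemma 1 gives
$$\varepsilon_{\tilde A}^2\le\varepsilon_A\max\{\varepsilon_A,\varepsilon_{\tilde A}+2h\},\qquad\text{hence}\qquad\varepsilon_{\tilde A}\le\varepsilon_A+\sqrt{2\varepsilon_Ah}. \tag{6}$$
Applying the first inequality in both directions shows that $\mathfrak C_T(\tilde A)$ is within a factor 3 of $\mathfrak C_T(A)$ on the ball.

**Remark 2.** Both qualifications in (b) are needed. Every dynamic has zero regret at $A=0$. Also, a dynamic that always plays one fixed pair has zero regret near any game in which that pair is a strict PSNE. The hypothesis of (b) holds with $K=O(\ln T)$ for our dynamic, and with $K=O(\sqrt d)$ for any dynamic whose worst-case bound is $O(\sqrt{dLT})$.

**Remark 3.** Total regret is nonnegative, and Theorem 3 allows $1/\delta$ to be polylogarithmic in $T$. By Markov's inequality, (b) therefore also holds for $\mathbb E[R_T+R'_T]$, up to polylogarithmic factors. It makes no claim about pseudo-regret.

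## 4 Games with Pure-Strategy Nash Equilibria

Now let $m\le n$ and $\rho=(n/m)^{1/5}$. The game has a strict PSNE, and after $T$ rounds each player must name its equilibrium action.

### 4.1 Sample complexity lower bound

The obstacle is a conflict between the two regret guarantees. The row player must try a doubtful row many times. While that row is played, the column player must probe its other columns, because one of them might be an excellent reply. These probes make the doubtful row expensive for the row player, whose regret budget is the smaller one.

**Theorem 4.** *Let $K\ge1$ and $T\ge CK^2n^2$. Suppose that a coupled dynamic has pseudo-regret at most $K\sqrt{mT}$ for the row player and $K\sqrt{nT}$ for the column player in every game. Then it errs with probability greater than $1/4$ in some game with a strict PSNE for which $T\ge c\rho H/K$.*

*Proof.* For a small constant $c_0$, set
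$$\Lambda=\max\Big\{\frac1{100},\frac{c_0\rho}K\Big\},\qquad\theta=\sqrt{\Lambda/T},\qquad\mu=10K\sqrt n\,\theta,\qquad h=6000\mu\Lambda .$$
The assumption on $T$ ensures that $\mu,h\le1/4$ and $4m\le\theta^{-2}$. Let the first two rows of $A^\pm$ be
$$\begin{pmatrix}\pm\theta&\mu&\cdots&\mu\\0&2\mu&\cdots&2\mu\end{pmatrix},$$
and let all other entries be $-1/2$. The strict PSNE is $(1,1)$ in $A^+$ and $(2,1)$ in $A^-$. Both games have $H\le3\theta^{-2}=3T/\Lambda$.

Put $N_{ij}=\sum_tx_t(i)y_t(j)$ and $F=\{N_{11}>\theta^{-2}/100\}$. We claim that $\mathbb P_{A^-}(F)\le1/10$. If $\Lambda=1/100$, then $F$ is empty, so assume that $\Lambda=c_0\rho/K$.

In $A^-$ row 2 is dominant, and $R_T(2)\ge\mu\sum_{j\ge2}N_{1j}$. Hence some $j\ge2$ has
$$\mathbb E_{A^-}N_{1j}\le\frac{2K\sqrt{mT}}{\mu n}.$$
Obtain $\tilde A$ from $A^-$ by lowering entry $(1,j)$ by $h$. In $\tilde A$ we have $R'_T(j)\ge hN_{11}-2\mu T$. Since $K\sqrt{nT}\le\mu T$, it follows that
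$$\mathbb E_{\tilde A}N_{11}\le3\mu T/h=\theta^{-2}/2000 ,$$
so $\mathbb P_{\tilde A}(F)\le1/20$. By Lemma 3 in Appendix A, the squared total variation distance between $\mathbb P_{A^-}$ and $\mathbb P_{\tilde A}$ is at most
$$h^2\,\mathbb E_{A^-}N_{1j}\le CK^2\Lambda^{5/2}\sqrt{m/n}\le Cc_0^{5/2}\le1/400 .$$
This proves the claim.

Suppose that the error probability in $A^-$ is at most $1/4$. Let $E$ be the event that $F$ does not occur and the output is $(2,1)$. Then $\mathbb P_{A^-}(E)\ge0.65$. Lemma 3 gives $\mathbb P_{A^+}(E)\ge0.65^2e^{-0.08}>1/4$, and $E$ is an error in $A^+$. ∎

### 4.2 Sample complexity of identifying PSNE

**Theorem 5.** *There is an uncoupled dynamic, depending only on $m,n,T,\delta$, with the following properties.*

*(a) Against an arbitrary opponent, with probability at least $1-\delta$, the row player has $R_T\le CL\sqrt{mT}$. Likewise, the column player has $R'_T\le CL\sqrt{nT}$.*

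*(b) If the game has a strict PSNE and $T\ge CL^5\rho H$, then in self-play the players output $(i_\star,j_\star)$ with probability at least $1-\delta$.*

The extra term in Theorem 1 forces equilibrium actions to receive substantial weight. Each player can therefore run a learner, its *scout*, and repeatedly discard half of the actions. Scouts alone identify the PSNE in $\tilde O(H)$ rounds (Appendix D), but they can have large regret against discarded actions.

We therefore mix in a *guard* that watches all actions. The guards perturb what the scouts see. The players cancel this perturbation by alternating between two mixing rates and extrapolating to rate zero.

**Parameters.** Fix a small constant $c_1$, a large power of two $C_1$, and then a large constant $C_2$. Let
$$\alpha=\frac1{4\rho},\qquad S=\Big\lfloor\frac{c_1T}{\rho L^2}\Big\rfloor .$$
Let $k_0$ and $k_1$ be the least powers of two that are at least $C_1m\rho^4$ and $C_1m\rho$, respectively. Note that $m\rho^4=n/\rho$. If $S<dL$, both players simply run a learner for all $T$ rounds.

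**Warm-up.** Both players run a learner for $T_0=\lceil T/2\rceil$ rounds. The column player stores $q=\bar y_{T_0}$ and keeps its $k_0$ heaviest actions. Here and below, a player with fewer actions keeps them all.

**Stages.** For each $k=k_0,k_0/2,\dots,C_1$ there is a stage of $S$ blocks. Each player starts a new scout on its surviving actions. We denote the scouts' strategies by $s$ and $s'$. At the end of the stage, each player keeps the $k/2$ actions of largest average scout weight. After the last stage, it outputs the heaviest action.

In every stage the column player plays
$$y_t=(1-\alpha_t)s'+\alpha_t\,\frac{q+w'}2,$$
where $w'$ comes from a new copy of the guard in Lemma 5. Scouts and guards change their strategies only between blocks. In each round, every component of a mixture draws its own action, and a private coin selects the action that is played.

- *Coarse stages* ($k\ge k_1$). A block is one round, $\alpha_t=\alpha$, and $x_t=s$. The row scout receives the row player's reward. The column scout receives the column player's reward if it was selected, and zero otherwise. No row is discarded, since $m\le k/2$.
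- *Fine stages* ($k<k_1$). A block has four rounds. The row player plays $x_t=(1-\zeta_t)s+\zeta_tw$, where its guard $w$ is a new learner on all $m$ rows. Within each block, $(\zeta_t,\alpha_t)$ runs through $\{\frac14,\frac12\}\times\{\alpha,2\alpha\}$ in a fixed order.

**Feedback in fine stages.** Let $\tilde x$ and $\tilde y$ be the block averages of $x_t$ and $y_t$. The components receive bandit samples of the following vectors, divided by 10:
$$\text{row scout: }As'+\mu A\tilde y,\qquad\text{column scout: }-A^\top s-\mu'A^\top\tilde x,\qquad\text{row guard: }A\tilde y .$$
The multipliers $\mu,\mu'\in[0,1]$ are defined below.

These samples can be formed without seeing the opponent. A scout's strategy is twice the mixture at the lower rate minus the mixture at the higher rate. So each vector above is a combination $\sum_t\chi_tg_t$ over the block, with known coefficients $|\chi_t|\le5/4$.

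After the block, the player picks one of its four rounds $t$ uniformly at random. The component receives its own draw from round $t$ and the reward
$$\frac{4\chi_t}{10}\cdot(\text{the player's reward})\cdot\frac{\mathbf 1[\text{component selected}]}{\mathbb P(\text{component selected})} .$$
This sample is unbiased and lies in $[-1,1]$.

**Multipliers.** Let $\hat v$ be the average of $r_t$ over stage $k_1$. Let $v_\pm=\hat v\pm2\sqrt{Lk_1/S}$, clipped to $[-1,1]$. The scouts' *shortfalls* in a block are
$$f=v_--s^\top A\tilde y,\qquad f'=\tilde x^\top As'-v_+ .$$
In each fine stage, $\mu$ starts at zero and follows projected gradient ascent on $[0,1]$ with step size $1/\sqrt S$. Its gradient is a bounded unbiased estimate of $f$, formed from the rounds in which the scout was selected. The multiplier $\mu'$ is updated in the same way from $f'$.

**Alarms.** A guard's *lead* is $\sum_t\langle g_t,w_t-x_t\rangle$, summed over the current stage. The player estimates it by $\sum_tr_t(w_t(i_t)/x_t(i_t)-1)$, and the column player proceeds analogously. At the end of a block, an alarm sounds if the estimate exceeds $C_2\sqrt{mT}$ for the row player, or $C_2\sqrt{nT}$ for the column player. After its alarm, or after the last stage, a player runs a new learner on all its actions until time $T$.

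Appendix D proves Theorem 5 for this dynamic.

## 5 Conclusions

One convex program governs the realized regret of bandit self-play in zero-sum games, up to logarithms, and coupling the players does not help. For identifying a pure equilibrium, the polynomial cost comes from the individual regret guarantees, and its exponent is $1/5$.

Some questions remain. Our logarithmic factors are not optimized. At a strict PSNE, our realized-regret bound is a factor $L$ above the known pseudo-regret bound. The identification dynamic uses a common schedule and the dimensions of the game, and we prove only minimax regret for it. It would be interesting to know the best identification time among dynamics whose regret is $\tilde O(\mathfrak C_T(A))$.

## A Technical Lemmas

**Lemma 2 (Freedman's inequality).** *Let $X_s\le1/\lambda$ be martingale differences. With probability at least $1-e^{-2L}$, for all $t$,*
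$$\sum_{s\le t}X_s\le\lambda\sum_{s\le t}\mathbb E_{s-1}X_s^2+\frac{2L}\lambda .$$
*In particular, adapted variables $Z_s\in[0,b]$ satisfy $\sum_{s\le t}Z_s\le2\sum_{s\le t}\mathbb E_{s-1}Z_s+2bL$ with the same probability.*

*Proof.* Use $e^u\le1+u+u^2$ for $u\le1$, and apply Ville's inequality. For the second claim, center $Z_s$ and take $\lambda=1/b$. ∎

**Lemma 3.** *Run a coupled dynamic with $\pm1$ rewards in games $A,\tilde A$ with entries in $[-\frac58,\frac58]$. Let*
$$I=\sum_{t,i,j}x_t(i)y_t(j)(A_{ij}-\tilde A_{ij})^2 .$$
*If $I\le s$ on an event $E$, then $\mathbb P_A(E)^2\le e^{2s}\,\mathbb P_{\tilde A}(E)$. Also, the squared total variation distance between the two laws is at most $\mathbb E_AI$.*

*Proof.* One observation of entry $(i,j)$ has $\chi^2$-divergence
$$\frac{(A_{ij}-\tilde A_{ij})^2}{1-\tilde A_{ij}^2}\le2(A_{ij}-\tilde A_{ij})^2 .$$
Conditioning round by round, the likelihood ratio $Z=d\mathbb P_A/d\mathbb P_{\tilde A}$ therefore satisfies $\mathbb E_A[Ze^{-2I}]\le1$. Cauchy–Schwarz gives $\mathbb P_A(E)^2\le\mathbb P_{\tilde A}(E)\,\mathbb E_A[Z\mathbf 1_E]$, which proves the first claim. The second follows from $\mathrm{KL}\le\chi^2$, the chain rule and Pinsker's inequality. ∎

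**Lemma 4.** *Let $z'$ attain the maximum in (3), and let $\mathcal S$ be a set of actions with $\tau\sum_{a\in\mathcal S}\sqrt{z'_a}\ge\varepsilon_A/4$. Suppose that a profile $z$ and numbers $\kappa\ge1$, $\nu\ge0$ satisfy*
$$\tau/\sqrt{z_a}\le\kappa\Delta_a(z)+\nu\qquad\text{for all }a\in\mathcal S .$$
*Then $\varepsilon_A\le17\kappa(\kappa\operatorname{DGap}(z)+2\nu)$.*

*Proof.* Let $D=\kappa\operatorname{DGap}(z)+2\nu$. Sum the hypothesis with weights $z_a$, and then with weights $z'_a$. By (1),
$$\tau\sum_{\mathcal S}\sqrt{z_a}\le D,\qquad\tau\sum_{\mathcal S}\frac{z'_a}{\sqrt{z_a}}\le D+\kappa\varepsilon_A .$$
Cauchy–Schwarz gives $\varepsilon_A^2/16\le D(D+\kappa\varepsilon_A)$. This is impossible if $\varepsilon_A>17\kappa D$. ∎

**Lemma 5 (the column player's guard).** *Fix $q\in\mathcal P_n$ with full support, $\alpha\in(0,1]$, and $S$ blocks of at most four rounds each. There is a rule that chooses $w_t\in\mathcal P_n$, constant on blocks, with the following property. If the player always plays $y_t\ge\alpha(q+w_t)/2$, then against an arbitrary opponent, w.h.p., over every initial sequence of blocks and for every $j$,*
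$$\sum_t\langle g_t,q-w_t\rangle\le C\sqrt{\frac{LS}\alpha},\qquad\sum_t\langle g_t,e_j-w_t\rangle\le C\sqrt{\frac{LS}{\alpha q_j}} .$$

*Proof.* Treat $u\in\{q,e_1,\dots,e_n\}$ as experts, with $\sigma_q=1/\alpha$ and $\sigma_{e_j}=1/(\alpha q_j)$. Writing $r_t$ for this player's reward, let
$$\xi_t(u)=r_t\,\frac{u(j_t)-w_t(j_t)}{y_t(j_t)} .$$
This variable has conditional mean $\langle g_t,u-w_t\rangle$, magnitude at most $2\sigma_u$, and conditional second moment at most $4\sigma_u$.

Discard $u$ if $S<256L\sigma_u$, since its bound is then trivial. If no expert remains, use $w_t=q$. Otherwise put $\eta_u=\sqrt{L/(S\sigma_u)}$, and let $\Xi(u)$ be the sum of $\xi_t(u)$ over a block. Then $|\eta_u\Xi(u)|\le1/2$.

Let $W_u$ be the product of $1+\eta_u\Xi(u)$ over past blocks. Choose $w_t$ to be the mixture of the experts with weights proportional to $\eta_uW_u$. Then $\sum_u\eta_uW_u\Xi(u)=0$, so $\sum_uW_u$ is constant and $\ln W_u\le L$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
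$$\sum_t\xi_t(u)\le L/\eta_u+4\eta_u\sum_t\xi_t(u)^2 .$$
Lemma 2 gives $\sum_t\xi_t(u)^2\le33S\sigma_u$. Another application, with $\lambda=\eta_u$, replaces $\xi_t(u)$ by its mean on the left at a cost of $18\sqrt{LS\sigma_u}$. ∎

## B Proof of Theorem 1

The conditional mean of $\xi_t(i)$ is $\langle g_t,e_i-x_t\rangle$, and its conditional second moment is at most $V_t(i)-V_{t-1}(i)$. We also use
$$|\xi_t(i)|\le1/x_t(i),\qquad\langle x_t,\xi_t\rangle=0,\qquad p_t\le2x_t,\qquad M_t(i)\le1/\beta_t\le T+2m .$$

**Estimation error.** Fix $i$. Apply Lemma 2 to $\mathbb E_{s-1}\xi_s(i)-\xi_s(i)$ for each power of two $\lambda\in[\frac1{4(T+2m)},1]$. For each $\lambda$, stop before the first round with $2\lambda>x_s(i)$, which is a predictable condition.

At time $t$, choose the largest such $\lambda$ that is at most $\min\{1/(2M_t(i)),\sqrt{L/V_t(i)}\}$. This gives
$$R_t(i)\le\sum_{s\le t}\xi_s(i)+5\sqrt{LV_t(i)}+8LM_t(i)=\sum_{s\le t}\xi_s(i)+B_t(i)-\sqrt{LV_t(i)} .$$
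By Jensen's inequality, $V_t(i)\ge t(1/\bar x_t(i)-1)$. It remains to show that $\sum_{s\le t}\xi_s(i)+B_t(i)\le U_t$.

**The FTRL bound.** Let $b_s=B_s-B_{s-1}$ and $u_s=\xi_s+b_s$. Since $0\le b_s(k)\le14L/x_s(k)$, we have
$$\eta_s\sqrt{p_s(k)}\,\big(|\xi_s(k)|+b_s(k)\big)\le1/2. \tag{7}$$
Let $\phi_s(G)=\max_p\{\langle p,G\rangle+2\Psi(p)/\eta_s\}$, with $1/\eta_0=0$, and let $G_s=\sum_{r\le s}u_r$. Then
$$\phi_s(G_{s-1})-\phi_{s-1}(G_{s-1})\le2(\eta_s^{-1}-\eta_{s-1}^{-1})\Psi(p_s),$$
and
$$\begin{aligned}\phi_s(G_s)-\phi_s(G_{s-1})&=\max_p\Big\{\langle p,u_s\rangle-\sum_k\frac{(\sqrt{p(k)}-\sqrt{p_s(k)})^2}{\eta_s\sqrt{p_s(k)}}\Big\}\\&\le\langle p_s,u_s\rangle+2\eta_s\sum_kp_s(k)^{3/2}u_s(k)^2 .\end{aligned}$$
The last step maximizes a quadratic in each $\sqrt{p(k)}$ and uses (7).

Now telescope, use $G_t(i)\le\phi_t(G_t)$, and apply (7) to the terms involving $b_s^2$. We obtain
$$G_t(i)\le2\sum_{s\le t}(\eta_s^{-1}-\eta_{s-1}^{-1})\Psi(p_s)+\sum_{s\le t}Z_s+6\sum_{s\le t}\langle x_s,b_s\rangle, \tag{8}$$
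where $Z_s=|\langle p_s,\xi_s\rangle|+4\eta_s\sum_kp_s(k)^{3/2}\xi_s(k)^2$.

**The first two sums.** Since $\langle x_s,\xi_s\rangle=0$, we have $|\langle p_s,\xi_s\rangle|\le2\beta_s(1/x_s(i_s)+m)$. It follows that
$$0\le Z_s\le4,\qquad\mathbb E_{s-1}Z_s\le4m\beta_s+12\eta_s\Phi(x_s).$$
Also $\Psi(p_s)\le\Psi(x_s)\le\Phi(x_s)$, because $\Psi$ is concave and largest at the uniform distribution. By Lemma 2, the first two sums in (8) total at most
$$CmL\ln T+C\sum_{s\le t}\sqrt{L/s}\;\Phi(x_s).$$
Put $Q(k)=\sum_{s\le t}x_s(k)(1-x_s(k))$. By Cauchy–Schwarz, the last sum is at most $C\sqrt{L\ln T}\sum_k\sqrt{Q(k)}$.

**The bonus.** Fix $k$ and drop it from the notation. Since $x_1$ is uniform, $V_1=m-1$ and $M_1=m$. Cauchy–Schwarz gives
$$\sum_{s\le t}x_s\big(\sqrt{V_s}-\sqrt{V_{s-1}}\big)\le\sum_{s\le t}\sqrt{x_s(1-x_s)}\sqrt{\frac{V_s-V_{s-1}}{V_s}}\le\sqrt{Q\Big(1+\ln\frac{V_t}{V_1}\Big)} .$$
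Whenever $M_s$ increases, $x_s=1/M_s$. Hence $\sum_{s\le t}x_s(M_s-M_{s-1})\le1+\ln(M_t/M_1)$. Both logarithms are $O(\ln T)$.

Finally, $\sum_k\sqrt{Q(k)}\le\sqrt t\,\Phi(\bar x_t)$ by concavity. Thus (8) is at most $U_t$. We used Lemma 2 fewer than $(dT)^2$ times, and $(dT)^2e^{-2L}\le\delta/(dT)^2$. The last claim of the theorem follows from $\Phi\le\sqrt m$ and $R_t\le2t$. ∎

## C Proof of Theorem 3

Write $\varepsilon=\varepsilon_A$ and $z=\bar z_T$. Suppose that for each game $\tilde A$ we have a function $u_{\tilde A}$ of the history such that
$$\mathbb P_{\tilde A}\big(\operatorname{DGap}_{\tilde A}(z)>u_{\tilde A}\big)\le\delta .$$

Let $\mathcal H=\{2^{-k}:1\le k\le\lceil\log_2T\rceil\}$. For $h\in\mathcal H$, let $A^{a,h}$ be the game in which action $a$ earns its owner an additional $h$. If $z_a\le1/2$, then
$$\operatorname{DGap}_{A^{a,h}}(z)\ge(h-\Delta_a(z))/2, \tag{9}$$
because every other action of that player has gap at least $h-\Delta_a(z)$ in the new game. Here $\Delta_a(z)$ is computed in $A$, so $\Delta_a(z)\le1/4$.

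Call $h\in\mathcal H$ *admissible for $a$* if $h\sqrt{z_a}\le\tau/2$. The smallest element of $\mathcal H$ is always admissible. Say that $a$ *fails* if $z_a\le1/2$ and some admissible $h$ violates
$$h\le\Delta_a(z)+2u_{A^{a,h}}. \tag{10}$$
Fix $a$ and $h$. By (9), such a violation has probability at most $\delta$ in $A^{a,h}$. On this event $I=Tz_ah^2\le L/4$. By Lemma 3, its probability in $A$ is at most $\delta^{1/4}$. So each action fails with probability at most $1/100$ in $A$.

Let $z'$ attain the maximum in (3), and let $a_1,a_2$ be the two players' heaviest actions in $z'$. The other actions satisfy $\tau\sum\sqrt{z'_a}\le\sqrt2\,\varepsilon$. By Markov's inequality and a union bound, the following hold together with probability at least $9/10$:

- $\operatorname{DGap}(z)\le u_A$;
- neither $a_1$ nor $a_2$ fails;
- the failing actions satisfy $\tau\sum\sqrt{z'_a}\le\varepsilon/4$.

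Work on this event. Let $\mathcal S$ contain all actions except the failing ones and each player's heaviest action in $z$. By (2), $\tau\sum_{\mathcal S}\sqrt{z'_a}\ge\varepsilon/4$. Every $a\in\mathcal S$ satisfies (10) for all admissible $h$.

Let $h_a$ be the largest admissible value for $a$. If $h_a<1/2$, then $2h_a$ is not admissible, so
$$\tau/\sqrt{z_a}<4h_a. \tag{11}$$

**Part (a).** Take $u_{\tilde A}=u=U/T$ in all games. If $u\ge1/8$, we are done, because $\varepsilon\le\sqrt2$. Otherwise (10) rules out $h_a=1/2$. Then (10) and (11) give $\tau/\sqrt{z_a}\le4\Delta_a(z)+8u$ on $\mathcal S$. Lemma 4 yields $\varepsilon\le1360u$.

**Part (b).** Suppose that the conclusion is false, and put $u=c\varepsilon/K^4$. Take $u_{\tilde A}=u$ on the ball, and $u_{\tilde A}=K(\varepsilon_{\tilde A}+\tau)$ elsewhere.

Let $h_\star=200\max\{K^2\varepsilon,K\tau\}$. By (4) we have $\tau^2\le\varepsilon$, so the assumption on $K$ gives $h_\star\le1/2$. For $h\ge h_\star$, (6) gives
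$$2u_{A^{a,h}}\le2K(\varepsilon+\sqrt{2\varepsilon h}+\tau)\le h/4 .$$
By (10), every admissible $h\ge h_\star$ thus satisfies $h\le\frac43\Delta_a(z)\le\frac13$. In particular, $h_a<1/2$ and (11) holds for every $a\in\mathcal S$. There are three cases.

1. If $h_a\ge h_\star$, then $h_a\le\frac43\Delta_a(z)$.
2. If $h_a\le\varepsilon$, then $h_a\le\Delta_a(z)+2u$.
3. Suppose that $\varepsilon<h_a<h_\star$. Since $\varepsilon\ge1/T$, some admissible $h$ lies in $(\varepsilon/2,\varepsilon]$, and (10) gives $\Delta_a(z)\ge\varepsilon/4$. If $h_a\le200K\tau$, then (11) gives $z_a\ge(800K)^{-2}$. For small $c$, this contradicts $z_a\Delta_a(z)\le\operatorname{DGap}(z)\le u$. Therefore $h_a<200K^2\varepsilon\le800K^2\Delta_a(z)$.

In all cases, $\tau/\sqrt{z_a}\le3200K^2\Delta_a(z)+8u$. Lemma 4 gives $\varepsilon\le CK^4u$, which is a contradiction for small $c$. ∎

## D Proof of Theorem 5

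The case $S<dL$ is covered by Theorem 1. It cannot occur in part (b), because $H\ge(d-2)/4$. So assume that $S\ge dL$.

There are at most $\log_2(4n)\le L$ stages, so they fit within the horizon. The terms of each lead estimate have magnitude and conditional second moment $O(1/\alpha)$. Since $S\alpha\ge L/4$, Lemma 2 shows that, w.h.p., every lead is estimated to within $C\sqrt{LS/\alpha}\le C\sqrt T$ at all times.

### Regret against an arbitrary opponent

Until a player's alarm, the true lead in a stage is $O(\sqrt{mT})$ for the row player and $O(\sqrt{nT})$ for the column player. The block in which the alarm sounds adds at most 8. The regret against an action during a stage equals the lead plus the guard's regret against that action.

For the row player, Theorem 1 covers the warm-up, the coarse stages and the final period. It also covers the guard in the fine stages, where each block counts as one step. The mean reward vector of that step is the conditional expectation of $\frac1{40}\sum_tg_t$ at the start of the block. Passing to the realized vectors costs $O(\sqrt{LS})$, by Azuma's inequality. Each stage therefore contributes $O(L\sqrt{mS}+\sqrt{mT})=O(\sqrt{mT})$, and $R_T=O(L\sqrt{mT})$.

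For the column player, Theorem 1 bounds the warm-up regret against column $j$ by
$$CL\sqrt{nT}-\sqrt{LT_0/q_j}.$$
By Lemma 5, the guards' regrets against $j$ total at most $CL\sqrt{LS/(\alpha q_j)}$. For small $c_1$ this is at most $\sqrt{LT_0/q_j}$, so the negative term cancels it. The leads and the final period add $O(L\sqrt{nT})$. This proves (a).

### A halving lemma

**Lemma 6.** *Suppose that two learners run for $b$ steps on sets of between $2$ and $k$ actions, containing $i_\star$ and $j_\star$ respectively. Suppose that they satisfy Theorem 1, with regrets $R,R'$ and certificates $U,U'$. Let $\bar z$ be their average profile and $G=\sum_a\bar z_a\Delta_a$. If $R(i_\star)+R'(j_\star)\ge bG/10-E$ with $E\ge0$, then*
$$E+bG+U+U'+\max_{a\in\{i_\star,j_\star\}}\sqrt{Lb(1/\bar z_a-1)}\le C\big(E+L^2\sqrt{kH}\big). \tag{12}$$

*Proof.* Let $\omega_k\le\sqrt{2kH}$ be the sum of inverse gaps over the non-equilibrium actions in the two sets. Gaps are at most 2, so the sets contain at most $4\omega_k$ actions in total. As in (5), $\Phi(\bar z)\le2\sqrt{\omega_kG}$. Since $\ln T\le L$,
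$$U+U'\le C_0\big(2L\sqrt{b\omega_kG}+4L^2\omega_k\big)\le bG/20+CL^2\omega_k .$$
Add the guarantees of Theorem 1 for $i_\star$ and $j_\star$, and use the hypothesis. ∎

The assumption of part (b) gives $S\ge CL^3H$, with as large a constant as we need. In each stage we will verify the hypothesis of Lemma 6 for the scouts, for every $b\le S$, with $E\le C\sqrt{LSk/C_1}$ and $C$ independent of $C_1$. For large $C_1$, it then follows that
$$\text{the left side of (12) is at most }\tfrac12\sqrt{LSk}. \tag{13}$$

At $b=S$, (13) gives $1/\bar z_a\le1+k/4\le k/2$ for both equilibrium actions, so they survive the stage. In the last stage it gives
$$G\le\tfrac12\sqrt{C_1L/S}<\frac1{2\sqrt H}.$$
Every nonzero gap is at least $1/\sqrt H$. Hence both equilibrium actions have weight greater than $1/2$, and the output is correct.

If the scouts play each other directly, with no guards, the hypothesis holds with $E=0$. Starting from $k\ge n$, this already identifies the PSNE in $O(L^3H\log n)$ rounds, without a regret guarantee.

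### Identification in self-play

We analyze the process with the alarms disabled, and show at the end that no alarm would sound.

**Warm-up.** Lemma 6 applies with $k=n$ and $E=0$. Its right side is at most $\frac14\sqrt{nT/\rho}$. Therefore $1/q_{j_\star}\le1+n/\rho\le k_0$, so $j_\star$ survives. The bound on $U+U'$ also gives
$$\max_i(Aq)_i\le v+\varepsilon_0,\qquad\varepsilon_0:=\sqrt{\frac n{\rho T}}=\rho^2\sqrt{\frac mT}.$$

Fix a stage and its first $b\le S$ blocks. For sequences of strategies $u,u'$, put
$$P(u,u')=\sum_{\text{blocks}}(u^\top Au'-v).$$
This is affine in each argument, and $P(e_{i_\star},\cdot)\ge0\ge P(\cdot,e_{j_\star})$. The four rounds of a fine block form a product design, so their average payoff is $\tilde x^\top A\tilde y$.

Let $\bar\alpha\in\{\alpha,\frac32\alpha\}$ be the block average of $\alpha_t$. We have $P(\tilde x,q)\le S\varepsilon_0$. Together with Lemma 5 and $\rho S\le T$, this gives
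$$\bar\alpha\,P\Big(\tilde x,\frac{q+w'}2\Big)\le2\alpha S\varepsilon_0+C\sqrt{LS}\le E_0:=C\sqrt{LSm\rho}. \tag{14}$$

**Coarse stages.** Here $\tilde x=s$. By (14), the scouts' regrets satisfy
$$R(i_\star)\ge(1-\alpha)\big(P(e_{i_\star},s')-P(s,s')\big)-E_0,$$
$$R'(j_\star)=(1-\alpha)\big(P(s,s')-P(s,e_{j_\star})\big).$$
Their sum is at least $(1-\alpha)bG-E_0$. Since $k\ge C_1m\rho$, we have $E_0\le C\sqrt{LSk/C_1}$, so (13) holds.

The scouts' guarantees also give $P(s,\tilde y)\ge-U$ and $(1-\alpha)P(s,s')\le U'$. With (13) and (14), these imply $|P(\tilde x,\tilde y)|\le\sqrt{LSk}$. At $k=k_1$, Azuma's inequality then gives $|\hat v-v|\le2\sqrt{Lk_1/S}$. Thus $v_-\le v\le v_+$, and both are within $4\sqrt{Lk_1/S}$ of $v$.

**Fine stages.** Projected gradient ascent has regret $O(\sqrt S)$ against the fixed multipliers 0 and 1. With Azuma's inequality, this gives
$$\sum\mu f\ge\Big(\sum f\Big)_+-C\sqrt{LS},$$
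and likewise for $f'$. In every block,
$$(e_{i_\star}-s)^\top A\tilde y\ge f,\qquad\tilde x^\top A(s'-e_{j_\star})\ge f' .$$
When we add the scouts' regrets, the terms $s^\top As'$ cancel. Hence
$$10\big(R(i_\star)+R'(j_\star)\big)\ge bG+\Big(\sum f\Big)_++\Big(\sum f'\Big)_+-C\sqrt{LS}.$$
Since $k\ge C_1$, (13) holds again. The last display then shows that both cumulative shortfalls are $O(\sqrt{LSk})$. By induction over the stages, the output is correct.

**No alarm sounds.** Let $D=CL\sqrt{S\max\{k,k_1\}}$, with $C$ large enough that $D\ge E_0$. In both kinds of stage we have shown that
$$P(s,\tilde y)\ge-D,\qquad P(\tilde x,s')\le D .$$
In a fine stage, the row guard's regret bound against $i_\star$ also gives $P(w,\tilde y)\ge-D$. Combining these with (14),
$$-D\le P(\tilde x,\tilde y)\le2D .$$

For the row player in a fine stage,
$$\tfrac38P(w,\tilde y)=P(\tilde x,\tilde y)-\tfrac58P(s,\tilde y)\le3D .$$
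Its lead is therefore $4\big(P(w,\tilde y)-P(\tilde x,\tilde y)\big)=O(L\sqrt{Sk_1})=O(\sqrt{mT})$.

For the column player in any stage,
$$\frac{\bar\alpha}2P(\tilde x,w')=P(\tilde x,\tilde y)-(1-\bar\alpha)P(\tilde x,s')-\frac{\bar\alpha}2P(\tilde x,q)\ge-2D-\frac{\bar\alpha}2S\varepsilon_0 .$$
Its lead is the block length times $P(\tilde x,\tilde y)-P(\tilde x,w')$. This is at most
$$O(D/\alpha+S\varepsilon_0)=O\big(\rho L\sqrt{Sk_0}+\sqrt{nT}\big)=O(\sqrt{nT}).$$

The hidden constants do not depend on $C_2$. So for large $C_2$, neither estimate reaches its threshold. This proves (b). ∎
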